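# The Fischer–Burmeister Newton Method for Continuous-Time Optimal Control Converges at the Four-Peg Tower of Hanoi Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the Fischer–Burmeister Newton method converges when it is applied to a constrained optimal control problem directly in function space. Under regularity and nondegeneracy conditions at the junction times, the number of correct digits after $k$ steps is of the order of the Frame–Stewart number $f_k\asymp\sqrt k\,2^{\sqrt{2k}}$, which counts the moves in the four-peg Tower of Hanoi. With one junction, the $L^1$ error is $\exp(-(\kappa+o(1))f_k)$, where $\kappa=0.4186\ldots$ is independent of the problem and of the generic initial guess. The method is therefore R-superlinear but has no order of convergence greater than one.

## 1. Introduction

The optimality conditions of a constrained optimal control problem (OCP) become an equation once complementarity is encoded by a nonlinear complementarity problem (NCP) function. Gerdts (2008a) applies Newton's method to this equation in continuous time; see also the erratum by Gerdts and Hüpping (2011). Jones, Liao-McPherson and Nicotra (2026) compute the Newton steps with a differential Riccati equation. They state one superlinear convergence theorem for both the min function and the Fischer–Burmeister (FB) function (Fischer, 1992), and report similar behavior for the two.

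In finite dimensions, both choices converge quadratically at regular solutions, by the theory of Qi and Sun (1993). In function space, NCP functions are generally semismooth only from a stronger norm into a weaker one. Ulbrich (2003) bridges this gap with an extra smoothing step, and obtains an order greater than one under a quantitative complementarity condition. For min and projection formulations the smoothing step can be avoided (Hintermüller, Ito and Kunisch, 2003), and orders greater than one are again known (Hinze and Vierling, 2009). Sequential quadratic programming is quadratically convergent (e.g., Casas and Mateos, 2025). For the plain FB iteration, Gerdts (2008b) states quadratic convergence under regularity conditions. We know of no sharp rate for this iteration.

This paper asks whether the choice of NCP function changes the rate when time is not discretized, and shows that it does. Our main contribution is a pair of matching upper and lower bounds for the FB iteration in every $L^q$ norm. They imply that a tolerance $\epsilon_t$ takes $(\frac12+o(1))(\log_2\log(1/\epsilon_t))^2$ steps, whereas the min function takes $O(\log\log(1/\epsilon_t))$. In particular, quadratic convergence fails even for a scalar linear-quadratic problem.

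Informally, the cause is that the FB function has memory. An error of size $V$ shifts a junction by about $V$, so the constraint is misclassified on an interval of that length. Once the junction moves back, the relative error on this interval starts again from order one. After $j$ steps, it still contributes about $V^2e^{-\kappa2^j}$ to the $L^1$ error. Taking logarithms gives the recurrence of Frame (1941) and Stewart (1941),
$$f_0=0,\qquad f_k=\min_{1\le j\le k}\,\bigl(2f_{k-j}+2^j-1\bigr).\tag{1}$$
Its solution is the optimal number of moves for $k$ disks on four pegs (Bousch, 2014).

*Notation:* The Euclidean norm is $|\cdot|$, and $\|\cdot\|_q$ is the norm of $L^q(0,T)$. The $j$-fold composition of a map $h$ is $h^j$. The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve constants that depend only on the problem and its solution, unless a subscript indicates otherwise. Pointwise statements about iterates hold almost everywhere.

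## 2. Problem Setting

Consider the problem studied by Jones et al. (2026),
$$\min_{x,u}\ J(x(T))+\int_0^T\ell(x,u)\,dt\quad\text{s.t.}\quad x(0)=x^{\rm in},\quad \dot x=Ax+Bu,\quad c(x,u)\le0,$$
with $c:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$. Let $s=-c(x,u)$ be the slack and $H=\ell+\lambda^\top(Ax+Bu)+\mu^\top c$ the Hamiltonian. For $z=(x,u,\lambda,\mu)$ in $Z=W_n^{1,\infty}\times L_m^\infty\times W_n^{1,\infty}\times L_p^\infty$, the KKT conditions are $F(z)=0$, where
$$F(z)=\bigl(x(0)-x^{\rm in},\ \lambda(T)-\nabla J(x(T)),\ \dot x-Ax-Bu,\ \dot\lambda+\nabla_xH,\ \nabla_uH,\ \phi(\mu,s)\bigr)$$
and $\phi(a,b)=a+b-\sqrt{a^2+b^2}$ acts elementwise. The norm $\|F(z)\|_q$ includes the Euclidean norms of the two boundary residuals.

We study the Newton iteration
$$F(z_{k-1})+G_{k-1}(z_k-z_{k-1})=0,\tag{2}$$
where $G_{k-1}$ is the pointwise derivative of $F$ at $z_{k-1}$. At the origin we use the symmetric generalized gradient $\nabla\phi(0,0)=(1-2^{-1/2})(1,1)$. This is the iteration of Jones et al. without their safeguard parameter $\delta$.

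**Assumption 1.** The following conditions hold.

(i) The functions $J,\ell,c_1,\dots,c_p$ are convex with locally Lipschitz Hessians, and $\nabla^2_{uu}\ell\succ0$.

(ii) $F$ has a zero $\bar z$ that is Lipschitz in $t$. At every $t$, the gradients $\nabla_uc_i$ with $\bar s_i(t)=0$ are linearly independent.

(iii) The switching functions $\sigma_i=\bar\mu_i-\bar s_i$ vanish only at junction times $0<t_1<\dots<t_N<T$, with $N\ge1$. At $t_\nu$ exactly one of them, $\sigma_{i_\nu}$, vanishes. It changes sign there, and $|\sigma_{i_\nu}(t)|\asymp|t-t_\nu|$ near $t_\nu$.

Condition (iii) says that constraints enter and leave the active set one at a time and transversally.

We say that $z$ *misclassifies* if $(\mu_i-s_i)\sigma_i\le0$ on a set of positive measure, for some $i$.

**Remark 1.** A continuous initial guess misclassifies whenever $\mu_{i_\nu}(t_\nu)\ne s_{i_\nu}(t_\nu)$ for some $\nu$. This condition is open and dense among continuous guesses. To avoid misclassifying, a guess must already locate every junction exactly.

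## 3. Structure of the Newton Step

Fix a small $\rho>0$, and let $U_\nu=(t_\nu-\rho,t_\nu+\rho)$ and $U=\bigcup_\nu U_\nu$. Call a pair $(i,t)$ *critical* if $t\in U_\nu$ and $i=i_\nu$. On $U_\nu$, write $\sigma=\sigma_{i_\nu}$ and let $\mathbf e$ be the $i_\nu$-th unit vector. Implicit constants never depend on $\rho$.

### 3.1 The critical row

Let $\hat s_k$ be the linearization of $s$ at $z_{k-1}$, evaluated at $z_k$. Since $\phi$ is positively homogeneous, the last row of (2) is
$$\nabla\phi(\mu_{k-1,i},s_{k-1,i})^\top(\mu_{k,i},\hat s_{k,i})=0.\tag{3}$$
For a critical pair, put $(a_k,b_k)=(\mu_{k,i},s_{k,i})$ where $\sigma>0$, and $(a_k,b_k)=(s_{k,i},\mu_{k,i})$ where $\sigma<0$. At the solution, this pair equals $(|\sigma|,0)$. Define $(\hat a_k,\hat b_k)$ in the same way from $\hat s_k$, and let
$$g_k=\hat a_k-\hat b_k,\qquad \zeta_k=\hat s_{k,i}-s_{k,i}.$$
Convexity of $c_i$ gives $\zeta_k\ge0$, so $a_k\le\hat a_k$ and $b_k\le\hat b_k$. Set
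$$W(a,b)=\frac{\sqrt{a^2+b^2}-a}{2\sqrt{a^2+b^2}-a-b},\qquad W(0,0)=\frac12 .$$
In terms of the *weight* $w_k=W(a_{k-1},b_{k-1})\in[0,1]$, equation (3) becomes
$$(\hat a_k,\hat b_k)=g_k\,(1-w_k,\,-w_k).\tag{4}$$

The ideal weight is $0$. The weights approach it through the map
$$h(w)=W(1-w,-w)=\frac{w^2}{D^2+D+w},\qquad D=\sqrt{w^2+(1-w)^2}.$$
Since $D/w$ decreases, $h$ increases on $[0,1]$. Moreover,
$$h(1)=\tfrac13,\qquad \tfrac13w^2\le h(w)\le\tfrac23w^2.\tag{5}$$

**Proposition 1.** *For $k\ge0$, $w_{k+1}\ge\frac12$ if and only if $a_k\le b_k$. For $k\ge1$:*

*(i) $w_{k+1}\ge h(w_k)$;*

*(ii) if $g_k>0$, then $\sqrt{w_{k+1}}\le\sqrt{h(w_k)}+C\zeta_k/g_k$;*

*(iii) if $g_k<0$, then $1-w_{k+1}\le h(1-w_k)+C\zeta_k/|g_k|$.*

**Proof.** The first claim follows from the formula for $W$.

If $a_k\le0$, the same formula gives $w_{k+1}\ge\frac13\ge h(w_k)$. If $a_k>0$, then $\hat a_k>0$, so (4) gives $b_k\le\hat b_k\le0$. In this case
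$$w_{k+1}=h\Bigl(\frac{|b_k|}{a_k+|b_k|}\Bigr)\ge h\Bigl(\frac{|\hat b_k|}{\hat a_k+|\hat b_k|}\Bigr)=h(w_k).$$
This proves (i).

The function $W$ is homogeneous of degree zero, and
$$W(\cos\varphi,\sin\varphi)=\frac{2\sin^2(\varphi/2)}{2-\cos\varphi-\sin\varphi}.$$
Hence $W$ and $\sqrt W$ are Lipschitz on the unit circle. Replacing $(a_k,b_k)$ by $(\hat a_k,\hat b_k)$ therefore changes each by $O(\zeta_k/|g_k|)$. By (4) and the identity $W(a,b)+W(b,a)=1$, the value $W(\hat a_k,\hat b_k)$ is $h(w_k)$ if $g_k>0$, and $1-h(1-w_k)$ if $g_k<0$. ∎

As in Böttcher's construction for superattracting fixed points, define
$$\Lambda(w)=\lim_{j\to\infty}2^{-j}\log\frac1{h^j(w)},\qquad 0<w\le1.$$
By (5), this sequence increases and its $j$-th term is within $2^{-j}\log3$ of the limit. Thus $\Lambda$ is continuous and
$$h^j(w)\ge e^{-2^j\Lambda(w)}.\tag{6}$$
The constants in the main theorem are
$$\kappa=\tfrac12\Lambda(1)=0.4186\ldots,\qquad \kappa'=\tfrac12\Lambda(\tfrac23)=0.5217\ldots$$

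### 3.2 The remaining rows

Along $\bar z$, let $Q=\nabla_{xx}^2H$, $S=\nabla^2_{xu}H$, $R=\nabla^2_{uu}H$ and $P=\nabla^2J(\bar x(T))$. Let $c_x,c_u$ be the Jacobians of $c$, and define
$$\mathcal H=\begin{bmatrix}A-BR^{-1}S^\top&-BR^{-1}B^\top\\ SR^{-1}S^\top-Q&SR^{-1}B^\top-A^\top\end{bmatrix},\qquad \mathcal J=\begin{bmatrix}0&-I\\I&0\end{bmatrix},$$
$$E=\begin{bmatrix}c_uR^{-1}S^\top-c_x&\ c_uR^{-1}B^\top\end{bmatrix},\qquad \Gamma=c_uR^{-1}c_u^\top .$$

Let $\bar\Omega(t)$ be the diagonal matrix with entry $1$ where $\sigma_i(t)>0$ and $0$ elsewhere. Given a measurable weight $w:U\to[0,1]$, obtain $\Omega$ from $\bar\Omega$ by replacing the critical entry with $\omega=1-w$ where $\sigma>0$, and with $\omega=w$ where $\sigma<0$. Put $v=|\sigma|w$ on $U$ and $v=0$ elsewhere.

Write $y=(x,\lambda)$, and let $\Delta$ denote the deviation from the solution. With $w=w_k$, equation (2) for $z_k$ takes the form
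$$\begin{aligned}
&\Delta\dot y=\mathcal H\Delta y+\mathcal JE^\top\Delta\mu+r_1,\qquad \Delta x(0)=0,\qquad\Delta\lambda(T)=P\Delta x(T)+r_T,\\
&\Delta u=-R^{-1}(S^\top\Delta x+B^\top\Delta\lambda+c_u^\top\Delta\mu)+r_2,\\
&\Delta\hat s=E\Delta y+\Gamma\Delta\mu+r_3,\\
&(I-\Omega)\Delta\mu+\Omega\Delta\hat s=-v\,\mathbf e+r_4 .
\end{aligned}\tag{7}$$
Here $r=(r_1,\dots,r_4)$ and $r_T$ collect the Taylor remainders of the smooth rows and of the noncritical rows of (3). The critical row is exact.

Let $M=I-\Omega+\Omega\Gamma$. Its determinant is affine in $\omega$. For $\omega\in\{0,1\}$, and off $U$, it is a principal minor of $\Gamma$ that Assumption 1(ii) bounds away from zero. Hence $M^{-1}$ is uniformly bounded for small $\rho$. Eliminating $\Delta\mu$ leaves a differential equation with matrix
$$\mathcal A_\Omega=\mathcal H-\mathcal JE^\top M^{-1}\Omega E.$$

Consider the homogeneous system with $\Omega=\bar\Omega$. There $\Delta\mu^\top\Delta\hat s=0$, so
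$$\frac{d}{dt}(\Delta\lambda^\top\Delta x)=-\begin{bmatrix}\Delta x\\ \Delta u\end{bmatrix}^\top\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta u\end{bmatrix}.\tag{8}$$
Integration and convexity force $S^\top\Delta x+R\Delta u=0$. Then $\Delta x=0$, so $\Delta y(T)=0$, and hence $\Delta y=0$. The boundary value problem for $\mathcal A_{\bar\Omega}$ therefore has a Green's matrix $\mathcal G(t,t')$, and $\mathcal G(t,t')-\mathbf 1_{t>t'}I$ is Lipschitz.

### 3.3 Coupling between junctions

On $U_\nu$, define $\pi(t)\in\mathbb R^p$ by $\pi_{i_\nu}=1$ and, for $i\ne i_\nu$, by $\pi_i=0$ if $\sigma_i<0$ and $(\Gamma\pi)_i=0$ if $\sigma_i>0$. Set
$$\tau=(\Gamma\pi)_{i_\nu}=\pi^\top\Gamma\pi\asymp1,\qquad \chi=1-\omega+\omega\tau\asymp1,\qquad \xi=E^\top\pi .$$
Then $M\pi=\chi\mathbf e$. The *coupling matrix* $K\in\mathbb R^{N\times N}$ is
$$K_{\nu\nu'}=\xi(t_\nu)^\top\mathcal G(t_\nu,t_{\nu'})\,\mathcal J\xi(t_{\nu'}).$$
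Its diagonal is well defined because $\xi^\top\mathcal J\xi=0$. The entry $K_{\nu\nu'}$ measures how a residual at $t_{\nu'}$ moves the junction $t_\nu$.

**Assumption 2.** $K\alpha\ne0$ for every nonzero $\alpha\in[0,\infty)^N$.

This assumption is used only for the lower bound. It is automatic for separable costs with input constraints.

**Proposition 2.** *Let Assumption 1 hold, with $c=c(u)$, $\ell=\ell_1(x)+\ell_2(u)$ and $\nabla^2\ell_1\succ0$. Then $\alpha^\top K\alpha<0$ for all $\alpha\ne0$.*

**Proof.** See Section 7.4. ∎

## 4. Analysis

The sequence (1) begins $0,1,3,5,9,13,17,25,\dots$ and satisfies $f_k\asymp\sqrt k\,2^{\sqrt{2k}}$ (Lemma 3 below).

**Theorem 1.** *Let Assumption 1 hold. There is $\epsilon>0$ such that the iteration (2) is well defined for every $z_0\in Z$ with $\|z_0-\bar z\|_\infty\le\epsilon$, and has the following properties. Let $1\le q\le\infty$ and $\theta=\frac12(1+\frac1q)$, and let $\mathcal E_k$ be either $\|z_k-\bar z\|_q$ or $\|F(z_k)\|_q$.*

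*(i) As $k\to\infty$,*
$$\mathcal E_k\le\exp\bigl(-(\theta\kappa-o(1))f_k\bigr).$$

*(ii) If Assumption 2 holds and some $z_k$ with $k\ge0$ misclassifies, then*
$$\mathcal E_k\ge\exp\bigl(-(\theta\kappa'+o(1))f_k\bigr).$$

*(iii) Suppose, in addition to the hypotheses of (ii), that the entries in some row of $K$ are all positive or all negative. This is automatic if $N=1$. Then*
$$\lim_{k\to\infty}\frac{\log(1/\mathcal E_k)}{f_k}=\theta\kappa .$$

**Proof.** See Sections 7.1–7.3. ∎

**Corollary 1.** *Under the hypotheses of (ii), $\mathcal E_k^{1/k}\to0$, but there is no $\varpi>1$ with $\mathcal E_k=O(\exp(-\varpi^k))$. As $\epsilon_t\to0$, the stopping test $\|F(z_k)\|_2\le\epsilon_t$ is first met at*
$$k=\bigl(\tfrac12+o(1)\bigr)\bigl(\log_2\log(1/\epsilon_t)\bigr)^2 .$$

**Proof.** Parts (i) and (ii) give $\log_2\log(1/\mathcal E_k)\sim\sqrt{2k}$. No residual is zero, since the iteration would then be stationary, contradicting (ii). ∎

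**Remark 2.** With the min function in place of $\phi$, the same preliminary estimates give $\|z_{k+2}-\bar z\|_\infty\lesssim\|z_k-\bar z\|_\infty^2$ near $\bar z$ (Section 7.5). The stopping test is then met in $O(\log\log(1/\epsilon_t))$ steps.

## 5. Example

Consider
$$\min\ \tfrac12x(2)^2+\tfrac12\int_0^2(x^2+u^2)\,dt\quad\text{s.t.}\quad \dot x=u,\quad x(0)=2,\quad u\ge-1 .$$
On $[0,1]$, the solution is $\bar u=-1$, $\bar x=2-t$ and $\bar\mu=\bar\lambda-1=(1-t)+\frac12(1-t)^2$. On $[1,2]$, it is $\bar x=\bar\lambda=-\bar u=e^{1-t}$ and $\bar\mu=0$. There is one transversal junction, at $t=1$, and Proposition 2 applies.

Start from $\bar z$ with a small constant $\varepsilon>0$ added to $\bar\mu$. This guess misclassifies where $0<\bar s\le\varepsilon$, so $w_1\ge\frac12$ there. The critical row of (7) then gives
$$\|z_1-\bar z\|_\infty\ge\tfrac12\|z_0-\bar z\|_\infty .$$
Thus the one-step estimate behind the usual semismooth Newton argument is unavailable in $L^\infty$. Theorem 1 gives
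$$\|z_k-\bar z\|_1=e^{-(\kappa+o(1))f_k},\qquad \|F(z_k)\|_2=e^{-(\frac34\kappa+o(1))f_k},\qquad \|z_k-\bar z\|_\infty=e^{-(\frac12\kappa+o(1))f_k}.$$
Every equation except the NCP row is linear here, so the FB function alone causes the loss of quadratic convergence.

## 6. Conclusions

In continuous time, the FB Newton method keeps restarting its pointwise convergence on ever shorter intervals next to the junctions. The balance between old and recent restarts is the Frame–Stewart recurrence, and it determines the rate in every $L^q$ norm.

The results are local and asymptotic. They do not cover a fixed regularization $\delta>0$ or pure state constraints, both of which occur in the simulation of Jones et al. (2026). Without the sign condition in Theorem 1(iii), the limit points of $\log(1/\mathcal E_k)/(\theta f_k)$ lie in $[\kappa,\kappa']$, but we have not shown that a limit exists.

## 7. Appendix

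### 7.1 Preliminary estimates

We first treat $r$ and $r_T$ in (7) as data. Write $\|r\|_*=\|r\|_1+|r_T|$, $V=\|v\|_1$ and $\alpha_\nu=\int_{U_\nu}v/\chi\,dt\ge0$.

**Lemma 1.** *For small $\rho$ and every weight $w$, system (7) has a unique solution. It satisfies*
$$\|\Delta y\|_\infty\lesssim V+\|r\|_*,\qquad |\Delta z(t)|\lesssim v(t)+|r(t)|+V+\|r\|_*,\tag{9}$$
*and, on $U_\nu$,*
$$\tau\Delta\mu_{i_\nu}-\Delta\hat s_{i_\nu}=(K\alpha)_\nu+O\bigl(\rho V+|r(t)|+\|r\|_*\bigr).\tag{10}$$

**Proof.** The last two rows of (7) give $\Delta\mu=-M^{-1}\Omega E\Delta y-\pi v/\chi+O(|r|)$. Hence
$$\Delta\dot y=\mathcal A_{\bar\Omega}\Delta y+(\mathcal A_\Omega-\mathcal A_{\bar\Omega})\Delta y-\mathcal J\xi\,v/\chi+O(|r|).$$
The matrix $\mathcal A_\Omega-\mathcal A_{\bar\Omega}$ is bounded and supported in $U$, so its $L^1$ norm is $O(\rho)$. A Neumann series gives existence, uniqueness, (9), and
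$$\Delta y(t)=-\int_U\mathcal G(t,t')\mathcal J\xi(t')\frac{v(t')}{\chi(t')}\,dt'+O(\rho V+\|r\|_*).$$

Now multiply the slack row of (7) by $\pi^\top$. For $i\ne i_\nu$, the last row gives $\Delta\hat s_i=O(|r|)$ if $\sigma_i>0$, and $\Delta\mu_i=O(|r|)$ if $\sigma_i<0$. By the definition of $\pi$,
$$\tau\Delta\mu_{i_\nu}-\Delta\hat s_{i_\nu}=-\xi^\top\Delta y+O(|r|).\tag{11}$$
Finally, $\xi(t)^\top\mathcal G(t,t')\mathcal J\xi(t')=K_{\nu\nu'}+O(\rho)$ on $U_\nu\times U_{\nu'}$. When $\nu=\nu'$, the jump of $\mathcal G$ contributes only $\xi(t)^\top\mathcal J\xi(t')=O(\rho)$. This proves (10). ∎

Let $v_k,V_k,\alpha_k,\chi_k$ correspond to the weight $w_k$, with the convention $w_0=0$. Let $\bar\chi$ correspond to $w=0$. Define
$$\beta_k=\rho^2\,3^{-2^k},\qquad d_k=V_k+\beta_k .$$
Since $w_k\le1$, we always have $v_k\lesssim\rho$ and $d_k\lesssim\rho^2$.

Proposition 1(i) gives $w_{k-1}^2\le3w_k$. By the Cauchy–Schwarz inequality,
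$$V_{k-1}^2\le\int_U|\sigma|\,dt\int_U|\sigma|w_{k-1}^2\,dt\lesssim\rho^2V_k .$$
Also $\beta_{k-1}^2=\rho^2\beta_k$. Therefore, whenever $z_0,\dots,z_{k-1}$ exist,
$$v_{k-1}^2\lesssim\rho\,v_k,\qquad d_{k-1}^2\lesssim\rho^2d_k.\tag{12}$$
These inequalities let the critical row absorb all Taylor remainders.

**Lemma 2.** *Let $\rho$ be small and $\|\Delta z_0\|_\infty\le\rho^2/3$. Then all iterates are well defined, no noncritical pair is misclassified, and*
$$|\Delta z_k(t)|\le C_0\,(v_k(t)+d_k)\qquad(k\ge0).\tag{13}$$
*For $k\ge1$, on $U_\nu$,*
$$\chi_kg_k=\bar\chi|\sigma|+\operatorname{sgn}(\sigma)(K\alpha_k)_\nu+O\bigl(\rho|\sigma|+\rho d_k\bigr),\tag{14}$$
$$\zeta_k\lesssim\rho v_k+d_{k-1}^2+d_k^2.\tag{15}$$

**Proof.** Inequality (13) holds for $k=0$ if $C_0\ge1$. Suppose it holds for $k-1$. Let $\eta=1$ on $U$ and $\eta=1/\rho$ off $U$. Then $\eta|\Delta z_{k-1}|\lesssim C_0\rho$, while $\eta|\sigma_i|\gtrsim1$ for every noncritical pair.

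For small $C_0\rho$, noncritical pairs are thus classified correctly. For these pairs, $\phi$ is smooth with Hessian $O(\eta)$ on the segment from $(\bar\mu_i,\bar s_i)$ to $(\mu_{k-1,i},s_{k-1,i})$. The remainders in (7) are affine in $\Delta z_k$, and Taylor's theorem gives
$$|r|\lesssim\eta|\Delta z_{k-1}|\bigl(|\Delta z_{k-1}|+|\Delta z_k|\bigr),$$
with the analogous bound for $r_T$ in terms of $\Delta x_{k-1}(T)$ and $\Delta x_k(T)$. Their linear parts have norm $O(C_0\rho)$. By Lemma 1 and a Neumann series, $z_k$ exists and is unique.

By (12) and the induction hypothesis,
$$|r|\lesssim C_0^2\rho\,(v_k+d_k+|\Delta z_k|),\qquad |r_T|\lesssim C_0^2\rho\,(d_k+\|\Delta y_k\|_\infty).$$
Insert these bounds in (9), with $C_0^2\rho$ small. Integration gives $\|\Delta y_k\|_\infty+\|\Delta z_k\|_1\lesssim d_k$. The pointwise estimate then gives $|\Delta z_k|\lesssim v_k+d_k$, with a constant independent of $C_0$. Choose $C_0$ larger than this constant, and then $\rho$ small. This closes the induction.

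We now have $|r|\lesssim\rho(v_k+d_k)$ and $\|r\|_*\lesssim\rho d_k$. By (4), the left side of (10) equals $\operatorname{sgn}(\sigma)(\chi_kg_k-\bar\chi|\sigma|)$, which proves (14). Finally, $\zeta_k\lesssim|\Delta z_k|^2+|\Delta z_{k-1}|^2$, so (12) and (13) give (15). ∎

In particular, (14) provides a constant $C_1$ such that
$$|\sigma|\ge C_1d_k\quad\Longrightarrow\quad g_k\gtrsim|\sigma|.\tag{16}$$

The next lemma rests on a known description of $f_k$; see Chappelon and Matsuura (2012).

**Lemma 3.** *We have $f_k\asymp\sqrt k\,2^{\sqrt{2k}}$ and $f_{k+1}/f_k\to1$. The minimum in (1) is attained at an index $j_k=\sqrt{2k}+O(1)$, so $2^{j_k}=o(f_k)$. For every $\gamma>0$,*
$$\sum_{j=1}^ke^{-\gamma(2f_{k-j}+2^j-1)}\le\frac{2e^{-\gamma f_k}}{1-e^{-\gamma}}.\tag{17}$$

**Proof.** The multiset $\{2^{a+b}:a,b\in\mathbb Z_{\ge0}\}$ is the union of $\{1,2,4,\dots\}$ and twice itself. The sum of its $k$ smallest elements therefore satisfies (1), and so equals $f_k$. Thus $f_k-f_{k-1}=2^{j-1}$ when $j(j-1)/2<k\le j(j+1)/2$, and this $j$ attains the minimum. Summation gives $f_{j(j+1)/2}=(j-1)2^j+1$, from which the asymptotic claims follow.

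The sequence $j\mapsto2f_{k-j}+2^j-1$ is integer valued and strictly convex, with minimum $f_k$. It takes each value at most twice, which gives (17). ∎

### 7.2 Proof of Theorem 1(i)

Fix $0<\gamma<\kappa$. We show that, if $\rho$ is small depending on $\gamma$ and $\|\Delta z_0\|_\infty\le\rho^2/3$, then
$$d_k\le\bar d_k:=\rho\,e^{-\gamma f_k},\qquad \|v_k\|_q\le C_{\gamma,q}\,\rho^{2\theta}e^{-\theta\gamma f_k}.\tag{18}$$
This is clear for $k=0$. Assume it for all indices below $k$.

*Step 1: a pointwise recursion.* Let $1\le l<k$, and consider a point of $U$ with $|\sigma|\ge C_1\bar d_l$. Proposition 1(ii), (15), (16) and $w_l\le\sqrt{3h(w_l)}$ give
$$\sqrt{w_{l+1}}\le(1+C\rho)\sqrt{h(w_l)}+C\rho X,\qquad X=\frac{\bar d_{l-1}^{\,2}}{\rho|\sigma|}.$$
The right side is at most $(1+2C\rho)\max\{\sqrt{h(w_l)},X\}$. Since $3f_l\le4f_{l-1}+C$ and $|\sigma|\lesssim\rho$,
$$X^2=\frac{\rho^2e^{-4\gamma f_{l-1}}}{\sigma^2}\lesssim\Bigl(\frac{\bar d_l}{|\sigma|}\Bigr)^3 .$$
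Hence, for a large constant $C_2$ and $\tilde h=(1+C_2\rho)h$,
$$w_{l+1}\le\max\{\tilde h(w_l),\psi_l\},\qquad \psi_l=\min\bigl\{1,(C_2\bar d_l/|\sigma|)^3\bigr\}.$$
This also holds where $|\sigma|<C_1\bar d_l$, and for $l=0$, because $\psi_l=1$ in those cases. For small $\rho$, $\tilde h$ is increasing and $\tilde h(w)\le w^2$. Iterating gives
$$w_k\le\max_{1\le j\le k}\tilde h^{\,j-1}(\psi_{k-j}).\tag{19}$$

*Step 2: iterates of $\tilde h$.* Since $2\gamma<\Lambda(1)$, there is $j_0$ with $h^{j_0}(1)<e^{-2\gamma2^{j_0}}$. For small $\rho$, the same inequality holds for $\tilde h$. Using $\tilde h(w)\le w^2$, we obtain, for all $j\ge0$ and $w\in[0,1]$,
$$\tilde h^j(w)\le w^{2^j},\qquad \tilde h^j(w)\le C_\gamma e^{-2\gamma2^j}.$$
Their geometric mean with exponents $2^{-j}$ and $1-2^{-j}$ gives
$$\tilde h^j(w)\le C_\gamma\,w\,e^{-2\gamma2^j}.\tag{20}$$

*Step 3: integration.* Since $|\sigma|\asymp|t-t_\nu|$ on $U_\nu$, rescaling time gives $\|\sigma\psi_l\|_{L^q(U)}\le C_q\bar d_l^{\,2\theta}$. By (19), (20), $\theta\le1$ and (17),
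$$\begin{aligned}
\|v_k\|_q&\le C_{\gamma,q}\sum_{j=1}^k\bar d_{k-j}^{\,2\theta}e^{-\gamma2^j}\\
&\le C_{\gamma,q}\,\rho^{2\theta}\sum_{j=1}^ke^{-\theta\gamma(2f_{k-j}+2^j-1)}\le C_{\gamma,q}\,\rho^{2\theta}e^{-\theta\gamma f_k}.
\end{aligned}$$
Since $f_k<2^k$, we also have $\beta_k\le\rho^2e^{-\gamma f_k}$. The case $q=1$ then gives $d_k\le C_\gamma\rho\,\bar d_k\le\bar d_k$ for small $\rho$. This proves (18).

*Step 4: conclusion.* By (13) and (18), $\|\Delta z_k\|_q\le C_{\gamma,q}e^{-\theta\gamma f_k}$. The NCP row of $F(z_k)$ is $O(|\Delta z_k|)$, and the other rows are Taylor remainders of size $O(|z_k-z_{k-1}|^2)$. By (12) and (13), $\|F(z_k)\|_q$ obeys the same bound.

Fix $\rho$ small enough for $\gamma=0.4$ and, when Assumption 2 holds, for Section 7.3. Let $\epsilon=\rho^2/3$. Then $\|\Delta z_k\|_\infty\to0$. For any $\gamma<\kappa$, we may therefore apply the argument again, with a smaller $\rho$, starting from a sufficiently late iterate $z_{k_0}$. Since $f_{k-k_0}/f_k\to1$, part (i) follows. ∎

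### 7.3 Proof of Theorem 1(ii) and (iii)

Let $\|\Delta z_0\|_\infty\le\rho^2/3$, with $\rho$ small enough that (18) holds for $\gamma=0.4$.

*Step 1: the critical row dominates.* Suppose $z_{k_0}$ misclassifies. By Lemma 2, it does so at critical pairs. By Proposition 1, $w_{k_0+1}\ge\frac12$ on a subset of $U$ of positive measure. On that subset, Proposition 1(i) and (5) give $w_k\ge6^{-2^{k-1}}$ for all $k>k_0$. Since $\beta_k=\rho^29^{-2^{k-1}}$, there is $k_1\ge1$ such that
$$d_k\le2V_k\qquad(k\ge k_1).$$
Put $\underline V_k=\min_{k_1\le l\le k}V_l>0$.

*Step 2: every later iterate misclassifies an interval.* Let $k\ge k_1$. By Assumption 2 and compactness of the unit simplex, some $\nu$ satisfies $|(K\alpha_k)_\nu|\gtrsim V_k$. Choose the side of $t_\nu$ on which $\operatorname{sgn}(\sigma)(K\alpha_k)_\nu<0$. Let $I_k$ be the interval on that side with endpoint $t_\nu$ and length $\epsilon_0\underline V_k$, where $\epsilon_0>0$ is a small constant. It lies in $U_\nu$ because $V_k\lesssim\rho^2$.

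For small $\epsilon_0$ and $\rho$, (14) gives $-g_k\gtrsim V_k$ on $I_k$. On the same interval, (12) and (15) give $\zeta_k\lesssim\rho V_k$. By Proposition 1(iii),
$$1-w_{k+1}\le h(1-w_k)+C_3\rho\qquad\text{on }I_k.\tag{21}$$
In particular, $w_{k+1}\ge\frac23-C_3\rho\ge\frac12$ on $I_k$, so $z_k$ misclassifies.

Under the sign condition in (iii), we can choose the same $\nu$ and the same side for every $k$. The intervals $I_k$ are then nested. Iterating (21), with $h(w)\le\frac23w$, gives $w_{k+1}\ge1-4C_3\rho$ on $I_k$ for all large $k$.

Let $w_*=\frac23-C_3\rho$ in case (ii) and $w_*=1-4C_3\rho$ in case (iii). Put $\gamma'=\frac12\Lambda(w_*)$, which is less than $0.6$ for small $\rho$. By Proposition 1(i) and (6), there is $k_2\ge k_1$ such that
$$w_{k+j}\ge h^{j-1}(w_*)\ge e^{-\gamma'2^j}\quad\text{on }I_k,\qquad k\ge k_2,\ j\ge1.\tag{22}$$

*Step 3: the Frame–Stewart inequality.* Multiply (22) by $|\sigma|$ and integrate over $I_k$. For a constant $\epsilon_1\in(0,1)$, this gives
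$$V_{k+j}\ge\epsilon_1\underline V_k^2\,e^{-\gamma'(2^j-1)}.$$
The right side decreases in $j$ and is at most $\underline V_k$, so it also bounds $\underline V_{k+j}$ from below. Hence $L_k=-\log(\epsilon_1\underline V_k)$ satisfies
$$L_{k+j}\le2L_k+\gamma'(2^j-1),\qquad k\ge k_2,\ j\ge1.\tag{23}$$

Since $l-j_l\to\infty$, we can choose $l_0$ such that $L_{k_2}\le\gamma'f_{l-j_l}$ for all $l\ge l_0$. We claim that $L_{k_2+i}\le\gamma'f_{l_0+i}$ for all $i\ge0$. The case $i=0$ is immediate. For $i\ge1$, let $l=l_0+i$ and $j=j_l$.

- If $j\le i$, apply (23) from the index $k_2+i-j$ and use the induction hypothesis.
- If $j>i$, apply (23) from the index $k_2$ and use the choice of $l_0$.

In both cases, $L_{k_2+i}\le\gamma'(2f_{l-j}+2^j-1)=\gamma'f_l$, which proves the claim. Since $f_{k+1}/f_k\to1$,
$$\underline V_k\ge\exp\bigl(-(\gamma'+o(1))f_k\bigr).\tag{24}$$

*Step 4: passing to the residual.* For large $k$, put $l=k-j_k$, so that $2f_l\le f_k$. On the half of $I_l$ farther from the junction, (24) gives
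$$|\sigma|\gtrsim\underline V_l\ge\exp\bigl(-(\tfrac12\gamma'+o(1))f_k\bigr).$$
Since $d_k\le e^{-0.4f_k}$ and $\frac12\gamma'<0.3$, implication (16) applies there. Using $\phi(a,b)\le b$, (4) and (22), we find
$$-\phi(a_k,b_k)\ge-\hat b_k=w_kg_k\gtrsim e^{-\gamma'2^{j_k}}\underline V_l$$
on an interval of length $\frac12\epsilon_0\underline V_l$. Because $2^{j_k}=o(f_k)$,
$$\|\phi(\mu_k,s_k)\|_q\ge e^{-o(f_k)}\underline V_l^{\,2\theta}\ge\exp\bigl(-(\theta\gamma'+o(1))f_k\bigr).$$
The left side is $O(\mathcal E_k)$ for either choice of $\mathcal E_k$.

*Step 5: removing $\rho$.* The iterates converge in $L^\infty$, and by Step 2 all late iterates misclassify. We may therefore repeat Steps 1–4 from a late iterate with $\rho$ arbitrarily small. A fixed shift of the index changes $f_k$ only by a factor $1+o(1)$. As $\rho\to0$, continuity of $\Lambda$ gives $\gamma'\to\kappa'$ in case (ii) and $\gamma'\to\kappa$ in case (iii). Together with part (i), this completes the proof. ∎

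### 7.4 Proof of Proposition 2

Here $S=0$ and $c_x=0$, so $\xi(t_\nu)=(0,\xi_\nu)$ with $\xi_\nu\in\mathbb R^n$.

We first show that $\xi_\nu\ne0$. The increment $\bar z(t)-\bar z(t_\nu)$ satisfies the input row, the slack row and the noncritical complementarity rows of (7), frozen at $t_\nu$, with remainders $O(|t-t_\nu|^2)$. The derivation of (11) gives
$$\tau(t_\nu)\bar\mu_{i_\nu}(t)-\bar s_{i_\nu}(t)=-\xi_\nu^\top\bigl(\bar\lambda(t)-\bar\lambda(t_\nu)\bigr)+O(|t-t_\nu|^2).$$
The left side has modulus $\asymp|t-t_\nu|$, so $\xi_\nu\neq0$.

Now let $\Delta y=\sum_\nu\alpha_\nu\mathcal G(\cdot,t_\nu)\mathcal J\xi(t_\nu)$. It satisfies the homogeneous system between junctions, together with the boundary conditions. At $t_\nu$, $\Delta\lambda$ is continuous and $\Delta x$ jumps by $-\alpha_\nu\xi_\nu$. The jumps of $\Delta\lambda^\top\Delta x$ therefore sum to $-\alpha^\top K\alpha$. Integrating (8) gives
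$$-\alpha^\top K\alpha=\Delta x(T)^\top P\Delta x(T)+\int_0^T\bigl(\Delta x^\top Q\Delta x+\Delta u^\top R\Delta u\bigr)dt .$$
If $\alpha\ne0$, then $\Delta x$ has a nonzero jump. Since $Q\succ0$, the right side is positive. ∎

### 7.5 Proof of Remark 2

Equations (4) and (7) also hold for the min function, with a weight $w_k\in[0,1]$ that vanishes wherever $a_{k-1}>b_{k-1}$. Fix $\rho$, let $\varepsilon_k=\|\Delta z_k\|_\infty$, and suppose $\varepsilon_{k-1}$ is small. The noncritical complementarity rows are then exact, and the other remainders are $O(\varepsilon_{k-1}(\varepsilon_{k-1}+\varepsilon_k))$. By Lemma 1, the step is well defined and
$$\varepsilon_k\lesssim\|v_k\|_\infty+\varepsilon_{k-1}^2.\tag{25}$$

The weight $w_k$ is supported where $|\sigma|\lesssim\varepsilon_{k-1}$. Hence $\varepsilon_k\lesssim\varepsilon_{k-1}$ and $V_k+\zeta_k\lesssim\varepsilon_{k-1}^2$. By (10), $\chi_kg_k=\bar\chi|\sigma|+O(\varepsilon_{k-1}^2)$, so $w_{k+1}$ is supported where $|\sigma|\lesssim\varepsilon_{k-1}^2$. Applying (25) at step $k+1$ gives $\varepsilon_{k+1}\lesssim\varepsilon_{k-1}^2$. ∎
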